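\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{hyp}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detp}{{\det}_p}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Operator determinants of weakly singular, piecewise analytic kernels in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
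Let $K$ be an integral operator on a $d$-dimensional polyhedron, possibly with analytically curved pieces. Suppose that its kernel is $O(\abs{x-y}^{-\alpha})$, $0\le\alpha<d$, and satisfies piecewise analytic estimates both away from the diagonal and along it. For integers $p\ge2$ with $p(d-\alpha)>d$, we evaluate the $p$-modified Fredholm determinant $\detp(I+zK)$, uniformly for bounded $z$, with error $O(\exp(-cn^{1/(2d+1)}))$ from $n$ values of the kernel and $O(n^{7/2})$ exact arithmetic operations. The cost is thus polynomial in the number of correct digits. When the analyticity constant of the class is not too small, the exponent $1/(2d+1)$ is optimal for deterministic methods in the worst case, and without the estimates along the diagonal no rate better than algebraic is possible. The polynomial cost extends to exponentially decaying kernels on $\R^d$.
\end{abstract}

\section{Introduction}
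We are concerned with integral operators
\[
Ku(x)=\int_Xk(x,y)u(y)\,\mathrm dy,\qquad u\in L^2(X),
\]
where $X$ has dimension $d$ and the kernel has a jump or a weak singularity on the diagonal, with $k(x,y)=O(\abs{x-y}^{-\alpha})$ and $0\le\alpha<d$. Riesz potentials, Birman--Schwinger operators and single-layer potentials are of this kind. Throughout, $p$ is an integer such that
\begin{equation}\label{eq:p}
p\ge2,\qquad p(d-\alpha)>d .
\end{equation}
The $p$-modified Fredholm determinant $\Delta_p(z)=\detp(I+zK)$ is then an entire function, which vanishes at $-1/\lambda$ for each nonzero eigenvalue $\lambda$ of $K$. We ask how much work is needed to evaluate it with error $\epsilon$.

The usual approach, due to Hilbert \cite{Hil}, replaces $K$ by an $N\times N$ matrix. Bornemann \cite{Bor} proved that with Gauss-type quadrature the matrix determinants converge exponentially if $k$ is analytic on the whole square $[a,b]^2$. For the Green's function of an interval, which has a kink on the diagonal, he observed only $O(N^{-2})$. Karambal \cite{Kar} took up $p$-modified determinants of kernels that are singular on the diagonal. Away from the zeros, his experiments show the rates $N^{-2}$ for a kink, $N^{-1}$ for a jump, and $N^{-1}\log N$ for the iterated kernel of $\abs{x-y}^{-1/2}$. He ends by raising the cases of several dimensions and of the real line. Gallo, Zweck and Latushkin \cite{GZL} have since treated matrix kernels on the line by a composite Simpson rule, again with an algebraic rate. Special structure can be exploited: semi-separable kernels in one dimension, for instance, reduce to ordinary differential equations \cite{GM}. For general singular kernels we know of no earlier method whose cost is polynomial in $\log(1/\epsilon)$.

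Exponential convergence is familiar for the \emph{solution} of singular equations by $hp$ methods \cite{SS}. A determinant, however, depends on all the eigenvalues, and these decay only algebraically. For the kernel $\abs{x-y}^{-1/2}$, every Galerkin space of dimension $N$ leaves an error of at least $cN^{-1/2}$ (Example~\ref{ex:interval}). Exponentially convergent quadrature is also known for a single singular double integral, under hypotheses like ours \cite{CPS}. This covers $\tr K^2$ when $\alpha<d/2$, but the determinant requires the $j$-fold integrals $\tr K^j$ with $j$ growing as $\epsilon\to0$.

We show that the algebraic rate can be overcome in every dimension and for every $\alpha<d$. Our assumption, Hypothesis~\ref{hyp}, is that $X$ is a finite union of cubes and that $k$ is piecewise analytic, with radius of analyticity comparable to $\abs{x-y}$ in all directions and of order one along the diagonal. Curved polyhedra reduce to this case. Theorem~\ref{thm:main} then produces, from $n$ values of $k$ and $O(n^{7/2})$ exact arithmetic operations, a polynomial which approximates $\Delta_p$ on any fixed disc with error
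\begin{equation}\label{eq:rate}
O\bigl(\exp(-c\,n^{1/(2d+1)})\bigr).
\end{equation}
No expansion of the singularity needs to be known, and $K$ need not be self-adjoint, elliptic or translation invariant. Theorem~\ref{thm:lower} shows that no deterministic method improves the exponent in \eqref{eq:rate} on the whole class, provided that the analyticity constant exceeds a threshold depending on $d$. It also shows that analyticity along the diagonal cannot be omitted.

The method accepts a discretisation of exponentially large order and never forms it. Several of its ingredients are borrowed. The multilevel partition and interpolation are those of the fast multipole method and of $\mathcal H^2$-matrices \cite{GR,HB}. Determinants of hierarchical matrices are factored level by level in \cite{Amb}, at a cost nearly linear in the order. Our recursion for compressed inverses is a form of the one that Helsing and Ojala \cite{HO,Hel} use at a corner, applied here along the whole diagonal. Savings from exact translation invariance appear in \cite{CMZ}, and inversion at logarithmic cost is observed experimentally in tensor formats in \cite{CRZ}. The new ingredient is a graded algebra of band matrices whose entries are polynomials in the position. The recursion stays in this algebra exactly, even with variable coefficients, edges and corners. It can therefore be run on polylogarithmically many cells near the vertices of $X$.

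Section~2 collects the facts we need about determinants. Section~3 contains the method, its analysis and the lower bounds. Section~4 verifies the hypothesis for concrete kernels and domains.

\section{The $p$-modified Fredholm determinants}
Let $\J_p$ be the Schatten--von Neumann class, with norm $\norm{\cdot}_p$. If $K\in\J_p$ has eigenvalues $\lambda_i$, then
\[
\detp(I+zK)=\prod_i\Bigl[(1+z\lambda_i)\exp\Bigl(\sum_{j=1}^{p-1}\frac{(-z\lambda_i)^j}{j}\Bigr)\Bigr]=\sum_{j\ge0}b_jz^j .
\]
For small $z$ we have
\begin{equation}\label{eq:log}
\log\detp(I+zK)=\sum_{j\ge p}\frac{(-1)^{j-1}}{j}\tr(K^j)z^j,
\end{equation}
and differentiation gives the Plemelj--Smithies recursion
\begin{equation}\label{eq:PS}
b_0=1,\qquad jb_j=\sum_{i=p}^j(-1)^{i-1}\tr(K^i)\,b_{j-i}.
\end{equation}
By \cite[Theorem 9.2]{Sim} there is a constant $C_p$ such that, for $S,T\in\J_p$,
\begin{align}
\abs{\detp(I+S)}&\le\exp(C_p\norm S_p^p),\label{eq:growth}\\
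\abs{\detp(I+S)-\detp(I+T)}&\le\norm{S-T}_p\exp\bigl(C_p(1+\norm S_p+\norm T_p)^p\bigr).\label{eq:lip}
\end{align}

Fix integers $D\ge d\ge1$, and write $\abs{\cdot}$ for the maximum norm. A \emph{face} is a product $E=E_1\times\dots\times E_D\subset\R^D$ in which $d$ factors are intervals $[m,m+1]$ and the others are points $\{m\}$, with $m\in\Z$. We take $X$ to be the union of $\nu$ distinct faces, with $d$-dimensional Lebesgue measure, and put
\[
\rho=\rho(x,y)=\min(1,\abs{x-y}).
\]
The simplest case is $X=[0,1]^d$. Allowing $D>d$ lets us parametrise any polyhedron of pure dimension $d$ (Example~\ref{ex:poly}). The next two lemmas are standard.

\begin{lem}\label{lem:schatten}
Let $p\ge2$, $a\ge0$ and $p(d-a)>d$. If $\abs k\le\rho^{-a}$, then $\norm K_p\le C\nu$, where $C$ depends only on $d,a,p$.
\end{lem}
\begin{proof}
For $j\ge0$ let $T_j$ be the part of $K$ on which $2^{-j-1}<\rho\le2^{-j}$. Its kernel is at most $C2^{ja}$, and each row and column is supported on a set of measure at most $C\nu2^{-jd}$. Hence $\norm{T_j}_2\le C\nu2^{j(a-d/2)}$, and Schur's test gives $\norm{T_j}\le C\nu2^{j(a-d)}$. Therefore
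\[
\norm{T_j}_p\le\norm{T_j}^{1-2/p}\norm{T_j}_2^{2/p}\le C\nu2^{j(a-d+d/p)},
\]
which is summable.
\end{proof}

\begin{lem}\label{lem:interp}
Let $f$ be a function on $[0,1]^r$ with $\abs{\partial_i^jf}\le MA^jj!$ for each variable $i$ and all $j\ge0$. Tensor Chebyshev interpolation of degree $q\ge2$ in each variable approximates $f$ uniformly to within $CMe^{-cq}$. It amplifies errors in the data by at most $C(\log q)^r$. The constants $C,c>0$ depend only on $A$ and $r$.
\end{lem}
\begin{proof}
In each variable, $f$ extends holomorphically to distance $1/(2A)$ from $[0,1]$, with bound $2M$. By Bernstein's theorem it lies within $CMe^{-cq}$ of a polynomial of degree $q$ in that variable. The interpolation operator $\mathcal I_i$ in the $i$th variable has norm at most $C\log q$. Both facts are in \cite[Chapters 8 and 15]{Tre}. Now use $I-\mathcal I_1\cdots\mathcal I_r=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(I-\mathcal I_i)$ and decrease $c$.
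\end{proof}

\section{Convergence analysis}
We call $i$ a \emph{common direction} of two faces $E,F$ if $E\cap F\ne\emptyset$ and $E_i=F_i$ is an interval. Let $e_i$ be the $i$th coordinate vector. The kernel is specified separately on each product $E\times F$, and no continuity from one product to another is required.

\begin{hyp}\label{hyp}
There is $A\ge1$ such that the following holds for all faces $E,F$ of $X$. The kernel is smooth on $\{(x,y)\in E\times F:x\ne y\}$, and for all $j\ge0$
\begin{align}
\abs{\partial_v^jk(x,y)}&\le A^jj!\,\rho^{-\alpha-j}&&\text{if $v$ is parallel to $E\times F$ and $\abs v\le1$,}\label{eq:H1}\\
\abs{\partial_v^jk(x,y)}&\le A^jj!\,\rho^{-\alpha}&&\text{if $v=(e_i,e_i)$ and $i$ is a common direction.}\label{eq:H2}
\end{align}
\end{hyp}

A constant factor in $k$ can be absorbed into $z$. We assume \eqref{eq:p} and Hypothesis~\ref{hyp} from now on, so that $\norm K_p\le C\nu$. Unless we say otherwise, $C$ and $c$ are positive constants depending only on $d,D,\alpha,A,p$. These parameters and $X$ are known to the method. An \emph{operation} is one exact arithmetic operation or comparison; the bit cost is treated in Corollary~\ref{cor:bits}. The method has one parameter, an integer $L\ge1$, which is proportional to the number of digits sought.

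We first recover the kernel from few samples.

\begin{lem}\label{lem:sample}
There is a set of at most $C\nu^2L^{2d+1}$ points, independent of $k$, with the following property. From the values of $k$ on this set, any value $k(x,y)$ with $\rho\ge2^{-L}$ can be computed to within $4^{-L}$ in $CL^{2d}$ operations.
\end{lem}
\begin{proof}
If $E\cap F=\emptyset$, then $\rho=1$ on $E\times F$ and Lemma~\ref{lem:interp} applies directly. Otherwise we change variables.

Let $i$ be a common direction, say $E_i=F_i=[0,1]$. Where $y_i\ge x_i$, write
\[
x_i=(1-u_i)\tau_i,\qquad y_i=x_i+u_i,\qquad (u_i,\tau_i)\in[0,1]^2 .
\]
Where $y_i\le x_i$, exchange $x_i$ and $y_i$. In any other direction $E_i\cap F_i$ is a point. For each of $x_i,y_i$ that is free to vary, we take its distance from this point as a further variable of type $u$.

This covers $E\times F$ by at most $2^d$ images of $[0,1]^{2d}$, on which $\abs u\le\rho\le2\abs u$. The maps are affine in each variable separately, with velocity of norm at most one. The velocity for $\tau_i$ is $(1-u_i)(e_i,e_i)$.

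The set $2^{-L-1}\le\abs u\le1$ is covered by at most $CL$ dyadic cubes of side at least $2^{-L-1}$, on each of which $\abs u$ is at least the side length. Rescale such a cube to unit size, and let the $\tau_i$ range over $[0,1]$. By \eqref{eq:H1} for the $u$ variables and \eqref{eq:H2} for the $\tau$ variables, Lemma~\ref{lem:interp} applies with $r=2d$ and $M=2^{\alpha(L+1)}$. Degree $CL$ gives the error $4^{-L}$. Each interpolant uses $CL^{2d}$ points and is evaluated in $CL^{2d}$ operations.
\end{proof}

A \emph{cell} of level $\ell$ is a closed dyadic subcube of a face, with side $2^{-\ell}$. Its \emph{label} is $2^\ell$ times its centre, a point of $\Lambda=(\frac12\Z)^D$. The label determines the cell: its coordinates lie in $\frac12+\Z$ in the $d$ directions of the cell, and in $2^\ell\Z$ in the others. We shall use the following observation repeatedly.
\begin{equation}\label{eq:label}
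\parbox{0.8\textwidth}{If $\xi_i$ and $\xi_i+2t$, with $t\in\Z$, lie strictly between the same two consecutive multiples of $2^\ell$, then $\xi$ is a label if and only if $\xi+2te_i$ is, and the two cells lie in the same face.}
\end{equation}

Fix a degree $q$. Let $V_\ell\subset L^2(X)$ consist of the functions that are polynomials of degree at most $q$ in each variable on every cell of level $\ell$. Let $P_\ell$ be the orthogonal projection onto $V_\ell$, and note that $V_{\ell-1}\subset V_\ell$. We identify each cell with $[0,1]^d$ by translation and scaling, keeping the order of the coordinates, and use the tensor Legendre basis there. An operator $T$ on $V_\ell$ is then a matrix of blocks $T(\xi,\eta)$ of order $(q+1)^d$, indexed by labels. We set $T(\xi,\eta)=0$ at all other points of $\Lambda\times\Lambda$.

\begin{Def}\label{def:weight}
An operator $T$ on $V_\ell$ has \emph{weight} $w\in\{0,1,2,\dots\}$ if
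\begin{itemize}
\item[(i)] $T(\xi,\eta)=0$ whenever $\abs{\xi-\eta}>3w$;
\item[(ii)] for all $\xi,\eta\in\Lambda$, $1\le i\le D$ and $m\in\Z$, the function $t\mapsto T(\xi+2te_i,\eta+2te_i)$ agrees with a polynomial of degree at most $wq$ on the integers $t$ such that
\begin{equation}\label{eq:range}
2^\ell m+3w<\xi_i+2t<2^\ell(m+1)-3w .
\end{equation}
\end{itemize}
\end{Def}

The operators of weight $w$ form a vector space, which increases with $w$. By \eqref{eq:label} the identity has weight $0$. The point of the definition is that weights add under multiplication and do not grow on passing to a coarser level.

\begin{lem}\label{lem:algebra}
Let $S$ and $T$ be operators on $V_\ell$ of weights $w'$ and $w$. Then $ST$ has weight $w'+w$. If $\ell\ge1$, then $T^\flat=P_{\ell-1}T|_{V_{\ell-1}}$ has weight $w$ on $V_{\ell-1}$.
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:product}
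(ST)(\xi,\eta)=\sum_{\gamma\in\Lambda,\ \abs\gamma\le3w'}S(\xi,\xi+\gamma)\,T(\xi+\gamma,\eta),
\end{equation}
which gives (i). If $\xi_i+2t$ is more than $3(w'+w)$ from the ends of its interval, then $\xi_i+\gamma_i+2t$ is more than $3w$ from them. Each term is therefore a product of polynomials in $t$ of degrees at most $w'q$ and $wq$. This gives (ii).

The children of the cell of level $\ell-1$ with label $\xi$ have labels $2\xi+\sigma$. Here $\sigma_i=\pm\frac12$ in the directions of the cell and $\sigma_i=0$ otherwise. For labels $\xi,\eta$,
\begin{equation}\label{eq:coarsen}
T^\flat(\xi,\eta)=\sum_{\sigma,\sigma'}\Pi'_\sigma\,T(2\xi+\sigma,2\eta+\sigma')\,\Pi_{\sigma'} .
\end{equation}
The matrix $\Pi_\sigma$ restricts a polynomial to a child, and $\Pi'_\sigma$ projects from a child onto its parent. Both depend only on $\sigma$ and $q$.

A nonzero term requires $2\abs{\xi-\eta}\le3w+1$, which gives (i) for $w\ge1$. For $w=0$ it requires the two children to coincide, so $\xi=\eta$. In (ii) we may thus assume $\abs{\xi-\eta}\le3w$. Let $t$ satisfy \eqref{eq:range} at level $\ell-1$. By \eqref{eq:label}, whether $\xi+2te_i$ and $\eta+2te_i$ are labels does not depend on $t$, and neither do the ranges of $\sigma$ and $\sigma'$. The number $\xi_i+2t$ is at least $3w+\frac12$ from the ends of its interval. Hence $2\xi_i+\sigma_i+4t$ is at least $6w+\frac12>3w$ from the ends of the doubled interval. Every term of \eqref{eq:coarsen} is therefore a polynomial in $t$ of degree at most $wq$.
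\end{proof}

We now discretise $K$. Operators on $V_\ell$ are extended by zero on the orthogonal complement of $V_\ell$.

\begin{lem}\label{lem:approx}
There are a degree $q\le CL$ and operators $K_\ell$ on $V_\ell$, $0\le\ell\le L$, such that $K_\ell$ has weight $1$ for $\ell\ge1$ and
\[
\norm{K-\widetilde K}_p\le C\nu e^{-cL},\qquad \widetilde K=K_0+\dots+K_L .
\]
They depend only on the samples of Lemma~\ref{lem:sample}. After $C\nu^2L^{5d+1}$ preparatory operations, any block of any $K_\ell$ can be computed in $CL^{3d}$ operations.
\end{lem}
\begin{proof}
Let $\W_0$ be the set of ordered pairs of disjoint faces. For $\ell\ge1$, let $\W_\ell$ be the set of ordered pairs of disjoint cells of level $\ell$ whose parents intersect. The pairs in $\W_0,\dots,\W_L$ and the intersecting pairs of level $L$ tile $X\times X$. On a pair in $\W_\ell$ we have $\rho\ge2^{-\ell}$. For $\ell\ge1$ its labels satisfy $\abs{\xi-\eta}\le3$.

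Fix $\ell$ and two faces $E,F$. Call two pairs of $\W_\ell$ in $E\times F$ equivalent if one is obtained from the other by translating both cells by the same vector $\tau\in2^{1-\ell}\Z^D$, supported on the common directions. There are at most $C$ classes. This is clear for $\ell=0$. For $\ell\ge1$, a class is determined by $\eta_i-\xi_i$ and $\xi_i \bmod 2$ in the common directions, and by $\xi_i,\eta_i$ in the others. In the latter directions, $\xi_i$ and $\eta_i$ are within $3/2$ of the point $2^\ell(E_i\cap F_i)$.

Choose a pair $(U,U')$ in each class, with identifications $\varphi:[0,1]^d\to U$ and $\varphi':[0,1]^d\to U'$. The real vectors $\tau$ supported on the common directions, with $U+\tau\subset E$ and $U'+\tau\subset F$, form a box $\Omega$ with sides at most one. Put
\[
f(s,s',\tau)=k(\varphi(s)+\tau,\varphi'(s')+\tau),\qquad s,s'\in[0,1]^d,\quad\tau\in\Omega .
\]
Here $x-y$ does not depend on $\tau$, so $\rho\ge2^{-\ell}$ throughout. Omit the sides of $\Omega$ of length zero and rescale the others. By \eqref{eq:H1} and \eqref{eq:H2}, Lemma~\ref{lem:interp} applies with $M=2^{\alpha L}$ and $r\le3d$. Let $\tilde f$ be the interpolant of degree $q$, with data supplied by Lemma~\ref{lem:sample}. If $q$ is a sufficiently large multiple of $L$, then
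\[
\abs{f-\tilde f}\le C2^{\alpha L}e^{-cq}+C(\log q)^{3d}4^{-L}\le C2^{-L}.
\]

Let $K_\ell$ have the kernel $\tilde f(\cdot,\cdot,\tau)$ on each pair $(U+\tau,U'+\tau)$ of the class, and zero outside $\W_\ell$. Then $K_\ell=P_\ell K_\ell P_\ell$. There are at most $C\nu^2L$ classes in all, each with $CL^{3d}$ nodes, and each node costs $CL^{2d}$ operations. To obtain a block we evaluate $\tilde f$ at one $\tau$ and pass to the Legendre basis one variable at a time, which costs $CL^{3d}$.

Let $\ell\ge1$. Condition (i) holds with $w=1$. Suppose that the function in (ii) is nonzero for some $t$ in the range \eqref{eq:range}, and let $E,F$ be the faces of the corresponding pair. Then $\abs{\xi-\eta}\le3$, so both $\xi_i+2t$ and $\eta_i+2t$ stay strictly inside $(2^\ell m,2^\ell(m+1))$ on the whole range. Thus $i$ is a common direction of $E,F$, and by \eqref{eq:label} all these $t$ give pairs of cells in $E\times F$. Translation by $2^{1-\ell}e_i$ carries parents to parents, so all these pairs lie in one class of $\W_\ell$. Their blocks depend linearly on $\tilde f(\cdot,\cdot,\tau)$, and hence are polynomials of degree at most $q$ in $t$. So $K_\ell$ has weight $1$.

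Finally choose $0<\theta\le1$ with $p(d-\alpha-\theta)>d$. The kernel of $K-\widetilde K$ is at most $C2^{-L}$ on the pairs of $\W_0,\dots,\W_L$. On the remaining pairs it equals $k$, and there $\rho\le2^{1-L}$. It is therefore bounded by $C2^{-\theta L}\rho^{-\alpha-\theta}$, and Lemma~\ref{lem:schatten} completes the proof.
\end{proof}

The matrix of $\widetilde K$ has order $\nu2^{dL}(q+1)^d$, which is exponential in $L$. Nevertheless the traces of its powers can be found exactly at polynomial cost.

\begin{thm}\label{thm:traces}
Given the samples of Lemma~\ref{lem:sample}, the numbers $\tr(\widetilde K^j)$, $1\le j\le L$, can be computed exactly in $C\nu^3L^{7d+3}$ operations.
\end{thm}
\begin{proof}
\emph{Step 1: a recursion over the levels.} We work with formal power series in $z$. For $-1\le\ell\le L$ put
\[
Y_\ell=\Bigl(I+z\sum_{j>\ell}K_j\Bigr)^{-1}\quad\text{on }V_L,
\]
and for $0\le\ell\le L$ put
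\[
G_\ell=P_\ell Y_\ell|_{V_\ell},\qquad B_\ell=zG_\ell K_\ell\quad\text{on }V_\ell .
\]
We have $Y_{\ell-1}^{-1}=Y_\ell^{-1}(I+zY_\ell K_\ell)$. Since $K_\ell=P_\ell K_\ell P_\ell$, the determinant of the last factor equals $\det(I+B_\ell)$. Hence
\[
\det(I+z\widetilde K)=\prod_{\ell=0}^L\det(I+B_\ell).
\]
Applying $z\frac{\mathrm d}{\mathrm dz}\log$ to both sides gives
\begin{equation}\label{eq:traces}
\sum_{j\ge1}(-1)^{j-1}\tr(\widetilde K^j)z^j=\sum_{\ell=0}^L\tr\bigl((I+B_\ell)^{-1}zB_\ell'\bigr).
\end{equation}
We also have $(I+zY_\ell K_\ell)Y_{\ell-1}=Y_\ell$. Compressing this to $V_\ell$ gives $(I+B_\ell)P_\ell Y_{\ell-1}|_{V_\ell}=G_\ell$. Therefore
\begin{equation}\label{eq:recursion}
G_L=I,\qquad G_{\ell-1}=\bigl((I+B_\ell)^{-1}G_\ell\bigr)^\flat\quad(1\le\ell\le L).
\end{equation}

Let $\mathcal A_\ell$ be the set of series $\sum_wz^wT_w$ in which $T_w$ has weight $w$ on $V_\ell$. By Lemma~\ref{lem:algebra}, it is an algebra and $\flat$ maps it into $\mathcal A_{\ell-1}$. It is closed under $z\frac{\mathrm d}{\mathrm dz}$, and under $B\mapsto(I+B)^{-1}$ when $B(0)=0$. It contains $I$ and, for $\ell\ge1$, it contains $zK_\ell$. By induction $G_\ell\in\mathcal A_\ell$ for every $\ell$.

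We evaluate \eqref{eq:traces} and \eqref{eq:recursion} modulo $z^{L+1}$. At each level $\ell\ge1$ this takes $CL^2$ linear combinations, products, traces and applications of $\flat$. Every operator that occurs has weight at most $L$. We show next that each of these steps costs at most $C\nu^3L^{7d}$.

\emph{Step 2: a short representation.} Let $T$ have weight $L$. Its \emph{row} at a label $\xi$ is the function $\gamma\mapsto T(\xi,\xi+\gamma)$ on $\abs\gamma\le3L$. At most $\nu(6L+1)^d$ of the points $\xi+\gamma$ are labels, so a row consists of $C\nu L^{3d}$ numbers. Put
\[
Q=Lq,\qquad W=3L+2Q+2 .
\]
Let $Z(W)$ be the set of labels all of whose coordinates are within $W$ of $2^\ell\Z$. These are the cells near the vertices of $X$. Both $Z(W)$ and $Z(3W)$ have at most $C\nu L^{2d}$ elements. We store only the rows at $Z(W)$.

The rows at $Z(3W)$ can be recovered from these. Suppose that $\xi_i$ is more than $W$ from $2^\ell\Z$, and let $e=\pm e_i$ point towards a nearest multiple of $2^\ell$. The labels $\xi+2te$, $0\le t\le Q+1$, all lie in the range \eqref{eq:range} with $w=L$. Differences of order $Q+1$ vanish on this range, so
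\begin{equation}\label{eq:extrapolate}
T(\xi,\xi+\gamma)=\sum_{t=1}^{Q+1}(-1)^{t-1}\binom{Q+1}{t}T(\xi+2te,\xi+2te+\gamma).
\end{equation}
We apply this in increasing order of the sum of the distances of the coordinates of $\xi$ from $2^\ell\Z$. The cost is $C\nu L^{2d}\cdot Q\cdot\nu L^{3d}\le C\nu^2L^{5d+2}$.

\emph{Step 3: the operations.} For $\xi\in Z(W)$, formula \eqref{eq:product} uses only rows at $Z(3W)$. Computing the stored rows of a product therefore costs
\[
C\nu L^{2d}\cdot(\nu L^d)^2\cdot(q+1)^{3d}\le C\nu^3L^{7d}.
\]
The children of the cells in $Z(W)$ at level $\ell-1$ lie in $Z(3W)$ at level $\ell$, so \eqref{eq:coarsen} can be evaluated within the same bound. Linear combinations are cheaper.

For a trace we must sum $\tr T(\xi,\xi)$ over each face, and we do so one coordinate at a time. Consider a line of $2^\ell$ labels on which the values within $W$ of the ends are known. If $2^\ell\le2W$, we add them. Otherwise we add the $3L$ values at each end. The other labels form two progressions of step $2$. On each of them the summand is a polynomial $f(t)$ of degree at most $Q$ whose first $Q+1$ values are known, and
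\[
\sum_{t=0}^{N-1}f(t)=\sum_{j=0}^{Q}\binom{N}{j+1}\sum_{t=0}^j(-1)^{j-t}\binom jtf(t).
\]
Thus a line costs $CQ^2$ operations. The line sums retain the polynomial property in the remaining coordinates. We therefore need them only where those coordinates are within $W$ of the ends, and can repeat the procedure. A trace costs $C\nu(L^{3d}+L^{2d+2})$ in all.

Since $5d+2\le7d$, each step costs at most $C\nu^3L^{7d}$. The $L$ levels with $\ell\ge1$ thus cost $C\nu^3L^{7d+3}$. At level $0$ every row is stored, and we use dense matrices of order $\nu(q+1)^d$, at a cost of $C\nu^3L^{3d+2}$. Only $C\nu^2L^{2d+1}$ blocks of the $K_\ell$ are read, and Lemma~\ref{lem:approx} supplies them in $C\nu^2L^{5d+1}$ operations.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:p} and Hypothesis~\ref{hyp}. For every $L\ge1$, one can compute a polynomial $\Delta_{pL}$ of degree at most $L$ such that
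\begin{equation}\label{eq:main}
\abs{\Delta_p(z)-\Delta_{pL}(z)}\le\exp\bigl(C\nu^p(1+\abs z)^p-cL\bigr)\qquad\text{for all }z\in\C .
\end{equation}
The computation uses the values of $k$ at no more than $C\nu^2L^{2d+1}$ points, fixed in advance and off the diagonal, and at most $C\nu^3L^{7d+3}$ operations.

In particular, for fixed $X$ and $R$, one attains the error $O(\exp(-cn^{1/(2d+1)}))$ on $\abs z\le R$ with $n$ kernel values and $O(n^{7/2})$ operations. Here the constants may also depend on $X$ and $R$.
\end{thm}
\begin{proof}
Let $\Delta_{pL}$ be the Taylor polynomial of degree $L$ of $\detp(I+z\widetilde K)$. It is obtained from Theorem~\ref{thm:traces} and \eqref{eq:PS}. Put $r=1+\abs z$. Both $\norm K_p$ and $\norm{\widetilde K}_p$ are at most $C\nu$, so \eqref{eq:lip} and Lemma~\ref{lem:approx} give
\[
\abs{\Delta_p(z)-\detp(I+z\widetilde K)}\le e^{-cL}\exp(C\nu^pr^p).
\]
Cauchy's estimate on the circle of radius $2r$, together with \eqref{eq:growth}, gives
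\[
\abs{\detp(I+z\widetilde K)-\Delta_{pL}(z)}\le2^{-L}\exp(C\nu^pr^p).
\]
This proves \eqref{eq:main}. For the last assertion take $L$ proportional to $n^{1/(2d+1)}$, and note that $(7d+3)/(2d+1)<7/2$.
\end{proof}

\begin{rem}
Let $z_0$ be a zero of $\Delta_p$ of order $m$. By Rouch\'e's theorem, for large $L$ exactly $m$ zeros of $\Delta_{pL}$ lie within $C'e^{-cL/m}$ of $z_0$, where $C'$ depends on $K$ and $z_0$. Eigenvalues are thus located with their algebraic multiplicities.
\end{rem}

\begin{rem}
The proof applies to matrix-valued kernels of a fixed size, with larger blocks. It also gives Fredholm's original determinant when $\alpha=0$ and $k$ is continuous. That determinant is $\Delta_2(z)\exp(z\int_Xk(x,x)\,\mathrm dx)$ \cite{Hil,Bor}. Letting $y\to x$ in \eqref{eq:H2} shows that Lemma~\ref{lem:interp} applies to $k(x,x)$ on each face. Hence $C\nu L^d$ values on the diagonal give the integral to within $C\nu e^{-cL}$.
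\end{rem}

The operation count does not conceal the use of very long numbers.

\begin{cor}\label{cor:bits}
Fix $X$ and $k$ as in Theorem~\ref{thm:main}. Suppose that $k$ can be evaluated to $b$ binary places at rational points off the diagonal, in time polynomial in $b$ and the bit length of the point. Then $\Delta_p(z)$, for $z\in\mathbb Q+i\mathbb Q$, can be computed to $b$ binary places on a Turing machine in time polynomial in $b$, $\abs z$ and the bit length of $z$.
\end{cor}
\begin{proof}
By \eqref{eq:main} it suffices to show that the bit cost is polynomial in $L$. Round the Chebyshev points of degree $q$ to dyadic rationals in $[0,1]$, with error at most $cq^{-3}$. By Markov's inequality this at most doubles the Lebesgue constant, so Lemma~\ref{lem:interp} remains valid. Round the kernel values to $CL$ binary places. Both interpolation stages are now rational linear maps of polynomial size, with coefficients of polynomial length. Hence the entries of all the matrices $K_\ell$, $\Pi_\sigma$, $\Pi'_\sigma$ have a common denominator and numerators of length $L^{O(1)}$.

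Each operator formed in Theorem~\ref{thm:traces} is a signed sum of at most $\exp(L^{O(1)})$ products. Each product has $O(L^2)$ factors, which are operators $K_\ell$, or inclusions or projections between consecutive levels. These matrices have order at most $e^{O(L)}$. So all stored entries also have a common denominator and numerators of polynomial length. The binomial coefficients used have polynomial length, and so do the resulting sums and traces. If $H$ is a common denominator of the traces, then \eqref{eq:PS} shows that $j!H^jb_j$ is a Gaussian integer of polynomial length. The whole calculation can therefore be done in rational arithmetic in polynomial time.
\end{proof}

\begin{cor}\label{cor:Rd}
Assume \eqref{eq:p}, and let $X=\R^d$ be tiled by unit cubes. Suppose that \eqref{eq:H1} and \eqref{eq:H2} hold with an additional factor $e^{-\kappa(\abs x+\abs y)}$ on the right, for some $\kappa>0$. Then $K\in\J_p$. For $R\ge1$ and $0<\epsilon<1/2$, one can evaluate $\Delta_p$ on $\abs z\le R$ with error $\epsilon$, using a number of kernel values and operations polynomial in $R$ and $\log(1/\epsilon)$.
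\end{cor}
\begin{proof}
Constants may now depend on $\kappa$. Lemma~\ref{lem:schatten}, applied on $E\cup F$, gives
\[
\norm{1_EK1_F}_p\le Ce^{-\kappa(\operatorname{dist}(0,E)+\operatorname{dist}(0,F))}.
\]
Summing over $E$ and $F$ shows that $K\in\J_p$, and that restriction to $[-N,N]^d$ changes $K$ by at most $Ce^{-\kappa N/2}$ in $\J_p$. By \eqref{eq:lip}, some integer $N\le C(R^p+\log(1/\epsilon))$ makes the change in $\Delta_p$ at most $\epsilon/2$. Apply Theorem~\ref{thm:main} with $\nu=(2N)^d$.
\end{proof}

We turn to lower bounds. They use the adversary argument of information-based complexity \cite{TWW}, and allow arbitrary linear measurements of the kernel, such as Galerkin matrix entries or product integration weights.

\begin{thm}\label{thm:lower}
There is $A_0(d)$ with the following property. Assume \eqref{eq:p}, let $A\ge A_0(d)$, and fix $X$ and $z\ne0$. Consider any deterministic method that approximates $\Delta_p(z)$ from the values of $n\ge1$ linear functionals of $k$, which may be chosen adaptively.
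\begin{itemize}
\item[(a)] Its error is at least $c\exp(-Cn^{1/(2d+1)})$ for some kernel satisfying \eqref{eq:H1} and \eqref{eq:H2}.
\item[(b)] Its error is at least $cn^{-C}$ for some kernel satisfying \eqref{eq:H1}.
\end{itemize}
The constants may also depend on $X$ and $z$.
\end{thm}
\begin{proof}
We use kernels supported on a single product $E\times E$, and identify $E$ with $[0,1]^d$. Let $\mathcal K$ be the class in question. It is absolutely convex and invariant under $k\mapsto k^*$, where $k^*(x,y)=\overline{k(y,x)}$.

Suppose that we have a number $\Theta$ and kernels $\psi_1,\dots,\psi_N$, with $2n<N\le\Theta$, such that
\begin{itemize}
\item[(1)] $\psi_j/\Theta\in\mathcal K$ for every $j$;
\item[(2)] for every $\beta\in\C^N$ there is a point with $\abs{x-y}\ge1/\Theta$ at which $\abs{\sum_j\beta_j\psi_j}\ge\max_j\abs{\beta_j}/\Theta$.
\end{itemize}
We claim that the error is then at least $c\Theta^{-C}$ for some kernel in $\mathcal K$.

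Run the method on the zero kernel and record its $n$ functionals. Let $k=\Theta^{-1}\sum_j\beta_j\psi_j$. Requiring the functionals to vanish on $k$ and on $k^*$ amounts to $2n$ homogeneous linear equations for $\beta$. Choose a solution with $\sum_j\abs{\beta_j}=1$. Then $k\in\mathcal K$, and $\abs{k(x_0,y_0)}\ge\Theta^{-3}$ at the point given by (2). One of the Hermitian kernels $(k+k^*)/2$ and $(k-k^*)/(2i)$ has modulus at least $\Theta^{-3}/2$ there. Call it $k_\circ$, and its operator $K_\circ$. The method returns the same answer for $tk_\circ\in\mathcal K$, $\abs t\le1$, as for the zero kernel.

Take cubes $U\ni x_0$ and $U'\ni y_0$ in $E$ of side $s=\Theta^{-3}/(4A(2\Theta)^{\alpha+1})$. On $U\times U'$ we have $\rho\ge1/(2\Theta)$. By \eqref{eq:H1} with $j=1$, it follows that $\abs{k_\circ-k_\circ(x_0,y_0)}\le\Theta^{-3}/4$ there. Testing against the indicator functions of $U$ and $U'$ gives
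\[
\norm{K_\circ}\ge s^d\Theta^{-3}/4\ge\Theta^{-C}.
\]
Since $K_\circ$ is self-adjoint, $\tr(K_\circ^{2p})\ge\norm{K_\circ}^{2p}$.

By \eqref{eq:lip} there is $t_0\in(0,1]$, independent of $k_\circ$, such that $F(t)=\detp(I+tzK_\circ)$ satisfies $\abs{F(t)-1}\le1/2$ for $\abs t\le t_0$. By \eqref{eq:log}, the coefficient of $t^{2p}$ in $\log F$ is $-z^{2p}\tr(K_\circ^{2p})/(2p)$. Cauchy's estimate gives a $t$ with $\abs t=t_0$ and
\[
2\abs{F(t)-1}\ge\abs{\log F(t)}\ge c\Theta^{-C}.
\]
The method errs by at least $\abs{F(t)-1}/2$ on one of the kernels $0$ and $tk_\circ$. This proves the claim.

It remains to construct the $\psi_j$. Let $r$ be the Euclidean length of $y-x$, let $\omega=(y-x)/r$, and let $\omega'$ consist of the first $d-1$ coordinates of $\omega$. Displace $(x,y)$ by $\zeta v$, where $\abs v\le1$, $\zeta\in\C$ and $\abs\zeta\le\delta\abs{x-y}$. If $\delta=\delta(d)\le1/(8\pi d)$ is small enough, then $r$ and $\omega$ extend holomorphically in $\zeta$, with
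\begin{equation}\label{eq:polar}
\abs{r(\zeta)/r-1}\le1/2,\qquad\abs{\omega(\zeta)}\le4 .
\end{equation}
We set $A_0=1/\delta$.

For (a), let $M$ be the least integer with $M^{2d+1}>2n$. Take the $M^{2d+1}$ kernels
\[
\psi(x,y)=\exp\Bigl(i\,\frac lM\log r+2\pi i\,d\,a\cdot\omega'+4\pi i\,b\cdot x\Bigr),
\]
where $l\in\{0,\dots,M^2-1\}$, $a\in\{0,\dots,M-1\}^{d-1}$ and $b\in\{0,\dots,M-1\}^d$. By \eqref{eq:polar} they are bounded by $e^{CM}$ under the displacements above. A displacement by $\zeta(e_i,e_i)$ changes neither $r$ nor $\omega$, so for it the same bound holds on $\abs\zeta\le1$. Cauchy's estimates give (1) with $\Theta=e^{CM}$. As functions of $(x,\omega',\log 2r)$, these kernels are orthonormal for normalised Lebesgue measure on
\[
[0,\tfrac12]^d\times[0,\tfrac1d]^{d-1}\times[-2\pi M,0].
\]
Taking $\omega_d>0$, each point of this box gives $y=x+r\omega\in E$ with $\abs{x-y}\ge e^{-CM}$. Hence (2) holds with $\Theta=e^{CM}$, and the claim yields (a).

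For (b), let $M$ be the least integer with $M^d>2n$, and take
\[
\psi(x,y)=\exp(-Mr+4\pi i\,b\cdot x),\qquad b\in\{0,\dots,M-1\}^d .
\]
Under the displacements above, the real part of the exponent is at most $-Mr/2+4\pi dM\delta r\le0$. So these kernels satisfy \eqref{eq:H1}. On the set where $y=x+e_1/(2M)$ and $x\in[0,\frac12]^d$, they are orthogonal and have modulus $e^{-1/2}$. Thus (1) and (2) hold with $\Theta=2M^d$, and the claim yields (b).
\end{proof}

\section{Examples}
We check Hypothesis~\ref{hyp} for kernels of the product form used in \cite{Kar}, a singular factor times a regular one. A function is called analytic on a closed face, or on a product of faces, if it extends holomorphically to a complex neighbourhood. In this section constants may depend on all the data.

\begin{prop}\label{prop:check}
Let $\Phi:X\to\Gamma\subset\R^\mu$ be a bi-Lipschitz bijection which is analytic on each face. Let $h(\Phi(x),\Phi(y))$ be analytic on each product of faces. Let $g$ be a function on $\R^\mu\setminus\{0\}$. Suppose that, for some $\delta>0$ and every real $u$ with $0<\abs u\le\operatorname{diam}\Gamma$, it extends holomorphically to the complex ball of radius $\delta\abs u$ about $u$, with bound $C\abs u^{-\alpha}$. Then the operator with kernel $g(x-y)h(x,y)$ on $L^2(\Gamma)$, with surface measure, is similar to a constant multiple of an operator satisfying Hypothesis~\ref{hyp}. The same holds for finite sums of such kernels.
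\end{prop}
\begin{proof}
Write $\Phi_E$ for the holomorphic extension of $\Phi$ from $E$, and put $\Psi(x,y)=\Phi_E(x)-\Phi_F(y)$. Composition with $\Phi$ turns the kernel into
\[
g(\Psi(x,y))\,h(\Phi(x),\Phi(y))\,J(y).
\]
The Jacobian $J$ is analytic on each face, because $\Phi$ has full rank there. At real points $\abs\Psi$ is comparable to $\rho$. A small complex displacement $\zeta v$ changes $\Psi$ by at most $C\abs\zeta$. So the kernel is holomorphic and $O(\rho^{-\alpha})$ for $\abs\zeta\le c\rho$, and Cauchy's estimate gives \eqref{eq:H1} up to a constant factor.

Let $i$ be a common direction. Working coordinate by coordinate, choose $x^\circ\in E\cap F$ with $\abs{x-x^\circ}\le\abs{x-y}$ and $\abs{y-x^\circ}\le\abs{x-y}$. For small complex $\zeta$, the functions
\[
x\mapsto\Phi_E(x+\zeta e_i)-\Phi_E(x),\qquad y\mapsto\Phi_F(y+\zeta e_i)-\Phi_F(y)
\]
have Lipschitz constant $C\abs\zeta$. They agree at $x^\circ$ by the identity theorem, since $\Phi_E=\Phi_F$ on $E\cap F$. Hence the displacement $\zeta(e_i,e_i)$ changes $\Psi$ by at most $C\abs\zeta\rho$. The kernel is thus holomorphic and $O(\rho^{-\alpha})$ for $\abs\zeta\le c$, which gives \eqref{eq:H2}.
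\end{proof}

Similar operators have the same determinant, so Theorem~\ref{thm:main} applies to all these kernels.

\begin{exmp}\label{ex:interval}
Let $\Gamma$ be an interval. Taking $g$ to be the indicator function of a half-line, we obtain every kernel that equals one analytic function on the square for $y<x$ and another for $y>x$. Here $\alpha=0$ and $p=2$. Taking $g(u)=\abs u^{-\alpha}$, we obtain $\abs{x-y}^{-\alpha}h(x,y)$ with $0\le\alpha<1$ and $p>1/(1-\alpha)$. This includes all four test kernels of \cite{Kar}. In each case the error is $O(\exp(-cn^{1/3}))$, and $O(\log^{10}(1/\epsilon))$ operations give the accuracy $\epsilon$.

For comparison, take $k(x,y)=\abs{x-y}^{-1/2}$ on $[-1,1]$, with $p=3$ and $z>0$. The operator is positive, and its eigenvalues satisfy $\lambda_j\ge cj^{-1/2}$ \cite{Kac}. We have $\log\Delta_3(z)=\sum_jf(\lambda_j)$, where
\[
f(\lambda)=\log(1+z\lambda)-z\lambda+\tfrac12z^2\lambda^2,\qquad f'(\lambda)=\frac{z^3\lambda^2}{1+z\lambda}.
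\]
Let $P$ be any orthogonal projection of rank $N$. By the min-max principle, the $j$th eigenvalue of $PKP$ lies in $[0,\lambda_j]$, and it vanishes for $j>N$. Both determinants are at least one, so
\[
\Delta_3(z)-{\det}_3(I+zPKP)\ge\sum_{j>N}f(\lambda_j)\ge cN^{-1/2}.
\]
Every Galerkin determinant with error $\epsilon$ therefore has order at least $c\epsilon^{-2}$, even if it is built from the exact eigenfunctions.
\end{exmp}

\begin{exmp}\label{ex:poly}
Let $\Gamma\subset\R^\mu$ be the union of a finite simplicial complex of pure dimension $d$, with vertices $a_1,\dots,a_D$. Its standard cubical subdivision is given by
\begin{gather*}
X=\bigl\{x\in[0,1]^D:\ \max_ix_i=1,\ \{a_i:x_i>0\}\text{ spans a simplex of the complex}\bigr\},\\
\Phi(x)=\frac{\sum_ix_ia_i}{\sum_ix_i}.
\end{gather*}
The set $X$ has one face for each pair consisting of a $d$-simplex and one of its vertices. The map $\Phi$ is analytic and Lipschitz. Its inverse divides the barycentric coordinates by their maximum, and is Lipschitz too. Proposition~\ref{prop:check} therefore applies to $\Gamma$. It also applies to the image of $\Gamma$ under any bi-Lipschitz map that is analytic on each simplex, which is what we mean by a curved polyhedron.

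Let $r$ denote Euclidean distance in $\R^3$ and let $\kappa\in\C$. The Birman--Schwinger kernel $V(x)e^{i\kappa r}/(4\pi r)$ on a solid curved polyhedron, with $V$ analytic on each simplex, has $d=3$, $\alpha=1$ and $p=2$. Its determinant is obtained with error $O(\exp(-cn^{1/7}))$. The single-layer kernel $e^{i\kappa r}/(4\pi r)$ on an open or closed polyhedral surface has $d=2$, $\alpha=1$ and $p=3$. The error is then $O(\exp(-cn^{1/5}))$. No information about the behaviour of eigenfunctions at edges or corners is used.
\end{exmp}

\section{Conclusion}
Under Hypothesis~\ref{hyp} and condition \eqref{eq:p}, the $p$-modified Fredholm determinant can be evaluated on a fixed disc with error $\epsilon$ from $O(\log^{2d+1}(1/\epsilon))$ kernel values and $O(\log^{7d+3}(1/\epsilon))$ operations. The strength of the singularity affects only the constants. For $A\ge A_0(d)$ the first exponent is optimal for deterministic methods on the whole class, although particular kernels may need fewer values. The cost remains polylogarithmic for exponentially decaying kernels on $\R^d$.

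We do not claim that the second exponent is optimal, and we report no implementation. The extrapolation \eqref{eq:extrapolate} is ill-conditioned, so the method as written needs exact or extended precision arithmetic, whose cost is bounded in Corollary~\ref{cor:bits}. It remains open to find a version that is stable in fixed precision.

\end{document}
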